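# REAL RITZ VALUES AND LIMIT CYCLES OF PRECONDITIONED EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest preconditioned eigensolver discretizes a nonlinear flow. For a symmetric matrix, every solution of this flow converges to an eigenvector, whichever symmetric positive definite preconditioner $N$ is used. We find all real matrices of order $n\ge3$ with this property. They are those whose Ritz values from real subspaces are all real. Apart from the symmetric ones, they form an explicit family of perturbations of scalar matrices of rank at most two. For every other matrix, some such $N$ produces a periodic orbit. If the leftmost eigenvalue is real and simple, the orbit can be made attracting, and the discrete iteration then fails on an open set of starting vectors for all small step sizes. For a matrix with a real eigenvector basis $X$, we prove global convergence of the flow, and of the iteration with small steps, when $(\kappa(X)-1)(\sqrt{\kappa(N)}-1)<2$. The constant 2 cannot be increased.

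**Key words.** preconditioned eigensolvers, nonsymmetric matrices, dynamical systems, Ritz values, periodic orbits

**AMS subject classifications.** 15A18, 34C25, 37C10, 65F15

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ with $n\ge3$. One can search for the leftmost eigenvalue of $A$ by repeatedly subtracting a preconditioned residual:

$$p_{j+1}=p_j-hN^{-1}r(p_j),\qquad r(p)=Ap-\theta(p)p,\qquad \theta(p)=\frac{p^TAp}{p^Tp}.\tag{1.1}$$

Throughout, a *preconditioner* $N$ is a real symmetric positive definite matrix. Embree and Lehoucq [3] analyzed (1.1) for nonsymmetric $A$ by regarding it as Euler's method for

$$\dot p=-N^{-1}r(p).\tag{1.2}$$

Since $p^Tr(p)=0$, the quantity $p^TNp$ is conserved by (1.2) and is nondecreasing under (1.1).

Two cases are well understood. If $N=I$, the solution is a multiple of $e^{-At}p(0)$, so the spectrum determines its global behavior; see [10], [3, section 4], and, for subspaces, [13]. If $A$ is symmetric, $\theta$ decreases along solutions for every $N$. A poor preconditioner may then slow the flow, but cannot prevent convergence. Knyazev and Neymeyr [8] give sharp rates for (1.1) in the positive definite case, and Alimisis et al. [1] obtain rates for a variant under a starting condition that is often weaker.

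Less is known when nonsymmetry and preconditioning occur together. Theorem 5.1 of [3] is local, while Theorem 6.3 of [3] requires a block diagonal $N$ and takes convergence of the flow as a hypothesis. This suggests a question that appears not to have been considered. *Which matrices share with the symmetric ones the property that (1.2) converges for every preconditioner?*

We show that the only others are

$$A=\mu I+uv^T+\beta vu^T,\qquad 0\le\beta<1,\quad u,v\in\mathbb R^n\text{ linearly independent},\tag{1.3}$$

which we call *exceptional*. In form, this answer recalls the Faber–Manteuffel theorem [4]: a convenient feature of the symmetric problem extends to a small explicit class and no further. For every remaining matrix with a simple real leftmost eigenvalue, we construct a preconditioner that creates an attracting periodic orbit. These preconditioners are chosen adversarially, and we do not claim that they approximate $A$.

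It is classical that a positive definite factor can destabilize a nonsymmetric matrix [11], but the failure described here need not show up in the linearization at the desired eigenvector. It occurs for matrices arbitrarily close to symmetric whose leftmost eigenvector is locally attracting for every $N$.

Section 2 identifies the matrices with real Ritz values. Section 3 proves convergence for these matrices, and also for any matrix with a real eigenvector basis under a sharp bound on condition numbers. Section 4 constructs periodic orbits and answers the question above (Theorem 4.2). Section 5 makes the orbits attracting, which gives the main result (Theorem 5.4). Section 6 examines a test matrix from [3].

## 2. Matrices with real Ritz values.

Write $A=S+K$, with $S$ symmetric and $K$ skew-symmetric. We abbreviate $A-\lambda I$ to $A-\lambda$. Norms and condition numbers $\kappa$ are Euclidean. A *Ritz value* is an eigenvalue of $U^TAU$, where $U$ is real with orthonormal columns. We call a two-dimensional subspace a *rotating plane* if its Ritz values are not real. The nonzero vectors that lie in rotating planes form an open cone $\mathcal E$, which contains no eigenvector of $A$.

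With a unit vector $e$ that is not an eigenvector, associate

$$r=(A-\theta(e))e,\qquad \ell=(A^T-\theta(e))e,\qquad q(y)=y^T(A-\theta(e))y,\qquad \mathcal Z(e)=\{e,Ae\}^\perp .$$

Both $r$ and $\ell$ are orthogonal to $e$. For a unit vector $y\perp e$, the compression of $A-\theta(e)$ to $\operatorname{span}\{e,y\}$ is

$$\begin{bmatrix}0&\ell^Ty\\ r^Ty&q(y)\end{bmatrix}.\tag{2.1}$$

Hence $e\in\mathcal E$ exactly when

$$\Delta(y):=q(y)^2+4\|y\|^2(r^Ty)(\ell^Ty)<0\quad\text{for some }y\perp e .$$

**Lemma 2.1.** *A unit vector $e$ with $r\neq0$ belongs to $\mathcal E$ if either*

(a) *$\ell$ is a negative multiple of $r$, and $q$ is not definite on $e^\perp$; or*

(b) *$\ell$ and $r$ are linearly independent, and $q$ is not definite on $\mathcal Z(e)$.*

*Proof.* Call $y\ne0$ null if $q(y)=0$. The null vectors of an indefinite form span the space, and those of a semidefinite form lie in its kernel.

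(a) Let $\ell=-\tau r$. A null vector $y\perp e$ with $r^Ty\ne0$ gives $\Delta(y)<0$. If there is none, then $q$ is semidefinite on $e^\perp$ and has a unit null vector $y_0\perp r$ there. In that case $\Delta(y_0+tr)=-4\tau t^2\|r\|^4+O(t^4)$.

(b) If a unit null vector $y_0\in\mathcal Z(e)$ has $\ell^Ty_0\ne0$, then $\Delta(y_0+tr)=4t\|r\|^2\ell^Ty_0+O(t^2)$ takes negative values. Otherwise the null vectors do not span $\mathcal Z(e)$, because $\ell$ is not orthogonal to that space. So $q$ is semidefinite on $\mathcal Z(e)$. For a unit null vector $y_0\in\mathcal Z(e)$ there is then a scalar $\gamma$ with $q(y_0+tw)=2t\gamma\, r^Tw+O(t^2)$ for all $w\perp e$. Thus

$$\Delta(y_0+tw)=4t^2(r^Tw)\,(\gamma^2r+\ell)^Tw+O(t^3).$$

Since $r$ and $\gamma^2r+\ell$ are independent, some $w$ makes the leading term negative. □

**Theorem 2.2.** *The following are equivalent: all Ritz values of $A$ are real; $A$ has no rotating plane; $A$ is symmetric or exceptional.*

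*Proof.* For the matrix (1.3), put $\tilde u=U^Tu$ and $\tilde v=U^Tv$. The nonzero eigenvalues of $U^TAU-\mu$ are eigenvalues of

$$\begin{bmatrix}\tilde v^T\tilde u&\|\tilde v\|^2\\ \beta\|\tilde u\|^2&\beta\tilde u^T\tilde v\end{bmatrix}.\tag{2.2}$$

They are real because the off-diagonal entries are nonnegative. It remains to show that $A$ is exceptional if $\mathcal E=\emptyset$ and $K\ne0$.

Let $S$ have eigenvalues $s_1\le\dots\le s_n$ and orthonormal eigenvectors $f_1,\dots,f_n$. At $e=f_j$ we have $r=Kf_j=-\ell$. By Lemma 2.1(a), $Kf_j\ne0$ forces $S-s_j$ to be definite on $f_j^\perp$, so that $s_j$ is simple and $j\in\{1,n\}$. As $K$ has rank at least two, it is a nonzero multiple of $f_1f_n^T-f_nf_1^T$, and $s_1$ and $s_n$ are simple.

Shift $A$ so that $s_2=0$. Then $Af_2=A^Tf_2=0$. If $e\perp f_2$, $\theta(e)=0$, and $Ae\ne0$, then $f_2$ is a null vector in $\mathcal Z(e)$, and Lemma 2.1 gives

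$$A^Te=\tau Ae\quad\text{for some }\tau\ge0.\tag{2.3}$$

Suppose $s_j>0$ for some $j<n$, and take $e\in\operatorname{span}\{f_1,f_j\}$ with $\theta(e)=0$. The $f_j$ component of (2.3) gives $\tau=1$, so $Ke=0$. This contradicts $Kf_1\ne0$.

Therefore $S=\frac12(uv^T+vu^T)$ with $u,v=\sqrt{s_n}\,f_n\pm\sqrt{-s_1}\,f_1$, and $A=\alpha uv^T+\beta vu^T$ for some $\alpha\ne\beta$. A unit vector $e\in\operatorname{span}\{u,v\}$ orthogonal to $u$ satisfies $Ae=\alpha(v^Te)u$ and $A^Te=\beta(v^Te)u$. By (2.3), $\alpha\beta\ge0$. Interchanging and rescaling $u$ and $v$ yields (1.3). □

## 3. Convergence analysis.

A *trajectory* means either a nonzero solution of (1.2) or a sequence (1.1) with $0<h\le h_0$. Here $h_0$ is sufficiently small and depends on $A$ and $N$, but not on the starting vector. A trajectory *converges* if $p/\|p\|$ tends to an eigenvector. "Almost every" refers to the starting vector, for the flow or for each fixed $h$. The letters $c,c'$ denote positive constants.

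The map $r$ is odd, homogeneous of degree one, and smooth away from the origin. With $r(0)=0$ it is therefore globally Lipschitz. At a unit vector $e$ its derivative is

$$Dr(e)=A-\theta(e)-e(r+\ell)^T.\tag{3.1}$$

At a unit eigenvector $x$ with eigenvalue $\lambda$ this becomes $(I-xx^T)(A-\lambda)$. We call $x$ *unstable* if $-N^{-1}Dr(x)$ has an eigenvalue with positive real part.

### 3.1. Descent functions.

Two standard arguments let us treat the flow and the iteration together.

**Lemma 3.1.** *Let $A$ be diagonalizable over $\mathbb R$. Suppose $\Psi\in C^2(\mathbb R^n\setminus\{0\})$ is homogeneous of degree zero, $\nabla\Psi$ vanishes at all eigenvectors, and*

$$\nabla\Psi(p)^TN^{-1}r(p)\ge c\|r(p)\|^2\qquad(\|p\|=1).\tag{3.2}$$

*Then every trajectory converges.*

*Proof.* Let $\hat r=\|r(p)\|/\|p\|$. We have $\dot\Psi\le-c\hat r^2$ along the flow, and Taylor's theorem gives $\Psi(p_{j+1})\le\Psi(p_j)-\frac12ch\hat r_j^2$ for small $h$. Hence $\hat r\to0$; for the flow, note that $\hat r^2$ is integrable and Lipschitz in $t$.

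The normalized trajectory has speed, or step length, $O(\hat r)$. It therefore approaches one connected component of the set of unit eigenvectors, on which $\Psi$ has a constant value $\Psi_*$. Since $A$ is diagonalizable and $\theta$ stays away from the other eigenvalues, the distance to that component is $O(\hat r)$. Thus eventually $0\le\Psi-\Psi_*\le c'\hat r^2$.

It follows that $\Psi-\Psi_*$ decays exponentially, and so do $\hat r_j^2$ and $\int_t^{t+1}\hat r^2$. The normalized trajectory thus has finite length. □

**Lemma 3.2.** *The starting vectors whose trajectories converge to unstable eigenvectors form a set of measure zero.*

*Proof.* For a $C^1$ self-map of a manifold with everywhere nonsingular derivative, the points whose orbits converge to a fixed point with a multiplier of modulus greater than one form a null set [9, Theorem 2]. Apply this to the maps induced on the unit sphere by the time-one flow and by (1.1) with $h\|N^{-1}\|\sup\|Dr\|<1$. An eigenvalue $\nu$ with $\operatorname{Re}\nu>0$ gives the multiplier $\exp\nu$ or $1+h\nu$. □

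### 3.2. Matrices with a real eigenvector basis.

The next result interpolates between the two cases recalled in the introduction. Its hypothesis holds for every $N$ if $X$ is orthogonal, and for every $X$ if $N=I$. The inequality (3.3) is familiar as a condition for the symmetrized product of two positive definite matrices to be positive definite; see Strang [12].

**Theorem 3.3.** *Let $A=X\Lambda X^{-1}$ with $X$ real and $\Lambda$ real diagonal. If*

$$(\kappa(X)-1)\big(\sqrt{\kappa(N)}-1\big)<2,\tag{3.3}$$

*then every trajectory converges, and almost every trajectory converges to an eigenvector for the smallest eigenvalue.*

*Proof.* By the Kantorovich inequality [6, section 7.4], the largest angle $\phi(k)$ through which a symmetric positive definite matrix of condition number $k^2$ turns a vector satisfies $\tan\frac12\phi(k)=(k-1)/(k+1)$. The addition formula for the tangent shows that

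$$\phi(k_1)+\phi(k_2)-\tfrac\pi2\quad\text{has the sign of}\quad(k_1-1)(k_2-1)-2.\tag{3.4}$$

Let $H=(XX^T)^{-1}$, so that $HA$ is symmetric and $\kappa(H)=\kappa(X)^2$. Put

$$\Psi(p)=\frac{p^THAp}{p^THp},\qquad H_p=H-\frac{Hpp^TH}{p^THp}.$$

Since $(A-\Psi(p))p=r(p)-p\,(p^THr(p))/(p^THp)$, we obtain

$$\nabla\Psi(p)=\frac{2H_p\,r(p)}{p^THp}.$$

On $p^\perp$, the matrix $H_p$ is the inverse of the compression of $H^{-1}$, so its condition number there is at most $\kappa(H)$. By (3.3) and (3.4), the angle between $H_pw$ and $N^{-1}w$ is uniformly acute for nonzero $w\perp p$. Hence

$$(H_pw)^TN^{-1}w\ge c\|w\|^2\qquad(w\perp p).\tag{3.5}$$

Taking $w=r(p)$ shows that Lemma 3.1 applies.

Now let $x$ be a unit eigenvector whose eigenvalue $\lambda$ is not the smallest. The linearized flow is $\dot\eta=-N^{-1}w$, where $w=Dr(x)\eta\perp x$. Let $Q(\eta)=\eta^TH(A-\lambda)\eta$. From $x^TH(A-\lambda)=0$ and $H_xx=0$ we get $H(A-\lambda)\eta=H_xw$. In particular $|Q|=O(\|w\|^2)$, and (3.5) gives

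$$\dot Q\le-2c\|w\|^2\le-c'|Q|.$$

The form $Q$ takes negative values, so some solution $\eta$ grows exponentially. Thus $x$ is unstable, and Lemma 3.2 completes the proof. □

Immediately beyond this threshold, failure can be almost total.

**Theorem 3.4.** *Let $k_1,k_2>1$ and $(k_1-1)(k_2-1)>2$. There exist a real $3\times3$ matrix $A=X\Lambda X^{-1}$ with distinct real eigenvalues and $\kappa(X)=k_1$, and a preconditioner with $\kappa(N)=k_2^2$, for which almost no trajectory converges.*

*Proof.* Take symmetric positive definite $2\times2$ matrices $M_1,M_2$ with determinant one and condition numbers $k_1^2,k_2^2$. Orient them to turn a unit vector $w$ through the angles $\phi(k_1)$ and $\phi(k_2)$ in opposite directions. By (3.4), $w^TM_2M_1w<0$.

For small $\delta>0$, the matrix $C=M_1(ww^T+\delta I)$ has distinct positive eigenvalues, and $\operatorname{tr}(M_2C)<0$. It is diagonalized by $M_1^{1/2}$ times an orthogonal matrix. Hence

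$$A=\operatorname{diag}(0,C),\qquad N^{-1}=\operatorname{diag}(1,M_2)$$

give the stated condition numbers. At $x_1=[1,0,0]^T$, the matrix $-N^{-1}Dr(x_1)$ has positive trace. At a unit eigenvector $x$ with eigenvalue $\lambda>0$, we have $-N^{-1}Dr(x)x_1=\lambda x_1$. All eigenvectors are therefore unstable. □

### 3.3. Exceptional matrices.

For symmetric $A$, the residual is a positive multiple of $\nabla\theta$. The residual of an exceptional matrix also has an integrating factor.

**Theorem 3.5.** *If $A$ is exceptional, then every trajectory converges, for every preconditioner. If also $\beta>0$, almost every trajectory converges to an eigenvector for the smallest eigenvalue.*

*Proof.* Shift so that $\mu=0$, and write $a=u^Tp$ and $b=v^Tp$.

• *The case $\beta=0$.* Scale so that $\|u\|=1$. Then $r=bg$, where $g=u-ap/\|p\|^2$. We have

$$\dot b=-b\,v^TN^{-1}g,\qquad b_{j+1}=b_j(1-hv^TN^{-1}g_j),\tag{3.6}$$

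so the sign of $b$ is preserved. Points with $b=0$ or $g=0$ are eigenvectors, and by oddness we may assume $b>0$.

The angle $\psi$ between $p$ and $u$ has gradient $-g/(\|g\|\|p\|)$, whence $\dot\psi\ge c\|\dot p\|/\|p\|$. On the segment from $p_j$ to $p_{j+1}$, the vector $g$ changes by $O(h\|g_j\|)$. The same inequality, with a smaller $c$, therefore holds along the polygon through the iterates. Since $\psi\le\pi$, the integral of $\|\dot p\|/\|p\|$ is finite. The normalized trajectory thus has a limit, at which $r$ vanishes.

• *A descent function for $\beta>0$.* The determinant of (2.2) with $U=I$ is negative. So $A$ is diagonalizable, with simple eigenvalues $\lambda_-<0<\lambda_+$ and kernel $\mathcal N=\{u,v\}^\perp$. Define

$$\Phi(p)=\frac{a\operatorname{sgn}(b)|b|^\beta}{\|p\|^{1+\beta}},\qquad\text{so that}\qquad\nabla\Phi(p)=\frac{|b|^{\beta-1}}{\|p\|^{1+\beta}}\,r(p)\quad(b\ne0).\tag{3.7}$$

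If $b=0$ and $a\ne0$, then $\dot b=-\beta a\,v^TN^{-1}v\neq0$. Hence $\Phi$ strictly decreases along every nonconstant solution.

To obtain a smooth function, let $\varphi_t$ denote the flow, take an odd integer $k>2/\beta$, and set

$$\Psi_0(p)=\int_0^1\Phi(\varphi_tp)^k\,dt .$$

This function is $C^2$, and its gradient vanishes at eigenvectors. Its derivative along the flow, $\Phi(\varphi_1p)^k-\Phi(p)^k$, is negative elsewhere.

For $\|p\|$ of order one,

$$\frac d{dt}\begin{bmatrix}a\\b\end{bmatrix}=B\begin{bmatrix}a\\b\end{bmatrix}+O(|ab|),\qquad B=-[u\ v]^TN^{-1}[u\ v]\begin{bmatrix}0&1\\\beta&0\end{bmatrix}.$$

As $\det B<0$, the matrix $B$ has one negative and one positive eigenvalue. Let $\zeta_-,\zeta_+$ be the corresponding coordinates of $(a,b)$. Then $(\zeta_-^2-\zeta_+^2)/(p^TNp)$ satisfies (3.2) near $\mathcal N$, because $\|r\|=O(|a|+|b|)$. Near the other eigenvectors $ab\ne0$, and $\Phi$ is smooth and satisfies (3.2).

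Let $\Psi_1$ be a smooth function, homogeneous of degree zero, that agrees with these two functions near the respective eigenvectors. By compactness, $\Psi_1$ plus a large multiple of $\Psi_0$ satisfies (3.2) on the whole sphere. Lemma 3.1 applies.

• *Instability for $\beta>0$.* At a unit vector $x\in\mathcal N$, the matrix $-N^{-1}Dr(x)=-N^{-1}A$ has the positive eigenvalue of $B$. Next, $\Phi$ has the sign of $\theta$, so by (3.7) it attains its maximum at the unit eigenvectors $\pm x_+$ for $\lambda_+$. Its Hessian there is a positive multiple of $Dr(x_+)\ne0$, which is therefore symmetric and negative semidefinite. Thus $x_+$ is unstable as well, and Lemma 3.2 applies. □

## 4. Periodic solutions.

If $N^{-1}$ were allowed to have rank two, with a rotating plane as its range, solutions in that plane would circle forever. We must keep such an orbit when $N^{-1}$ is nonsingular, and control the $n-2$ transverse directions. We do so by choosing an invariant ellipsoid so elongated that the solution points almost along $\pm e$ for most of each period. The transverse motion is then governed by the single matrix

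$$G(e)=Z^T(A-\theta(e))Z,$$

where the columns of $Z$ are an orthonormal basis of $\mathcal Z(e)$. The proof is a direct form of averaging; cf. [5, Chapter 4].

Let $e,y$ be an orthonormal basis of a rotating plane. By (2.1), $y^Tr(e)\ne0$, while $e$ and the columns of $Z$ span $r(e)^\perp$. We may therefore define a preconditioner by

$$N^{-1}=WW^T,\qquad W=[\,e\quad\varepsilon y\quad\varepsilon^2Z\,],\qquad0<\varepsilon<1.\tag{4.1}$$

Write $p=W\xi$, and let $z$ consist of the last $n-2$ entries of $\xi$. The invariant ellipsoid $p^TNp=1$ is the sphere $\|\xi\|=1$. A matrix is *positive stable* if its eigenvalues have positive real parts.

**Lemma 4.1.** *If $G(e)$ is nonsingular and $\varepsilon$ is sufficiently small, then (1.2) with the preconditioner (4.1) has a nonconstant periodic solution.*

*If $G(e)$ is positive stable, there is an $R>0$ such that, for all sufficiently small $\varepsilon$, this orbit is asymptotically stable within the ellipsoid, lies in the relative interior of*

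$$\mathcal K=\{W\xi:\|\xi\|=1,\ \|z\|\le R\},$$

*and attracts all of $\mathcal K$.*

*Proof.* Let $J$ be the rotation of the plane with $Je=y$ and $Jy=-e$. For nonzero $m$ in the plane, the projection of $r(m)$ onto the plane is orthogonal to $m$, so it equals $\omega(m)Jm$ for a scalar $\omega(m)$. The function $\omega$ is continuous, even, and homogeneous of degree zero. It has no zero, since the plane has no real Ritz vector. Replacing $y$ by $-y$ if necessary, we have $\omega\ge c>0$.

• *Equations of motion.* Write $\xi=(a\cos s,-a\sin s,z)$ with $a=\sqrt{1-\|z\|^2}$, and set

$$m=e\cos s-\varepsilon y\sin s,\qquad d=e\sin s+\varepsilon y\cos s .$$

Then $p=am+\varepsilon^2Zz$, and $\dot\xi=-W^Tr(p)$ becomes

$$a\dot s=d^Tr(p),\qquad\dot z=-\varepsilon^2Z^Tr(p).$$

All remainders below are uniform in $s$ and in $\|z\|\le\frac34$, and their first derivatives in $z$ obey the same bounds.

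Let $L=Dr(m)$, which is bounded. Since $\|m\|\ge\varepsilon$ and $\|D^2r(p)\|=O(1/\|p\|)$,

$$r(p)=a\,r(m)+\varepsilon^2LZz+O(\varepsilon^3).$$

With $\omega=\omega(m)$, we have $d^Tr(m)=\omega\,d^TJm=\varepsilon\omega$. Because $r$ is Lipschitz and $Z^Tr(e\cos s)=0$, we can write $Z^Tr(m)=\varepsilon\omega f(s)$ with $f$ bounded independently of $\varepsilon$. Oddness of $r$ gives $f(s+\pi)=-f(s)$. Thus

$$\dot s=\varepsilon\omega+\varepsilon^2a^{-1}d^TLZz+O(\varepsilon^3),\qquad\dot z=-\varepsilon^3a\omega f-\varepsilon^4Z^TLZz+O(\varepsilon^5).$$

For small $\varepsilon$ we have $\dot s>0$, and division yields

$$\frac{dz}{ds}=-\varepsilon^2af(s)-\varepsilon^3F(s)z+O(\varepsilon^4),\qquad F=\omega^{-1}(Z^T-fd^T)LZ.\tag{4.2}$$

• *The return map.* By (3.1), $Z^TDr(e)Z=G(e)$ and $e^TDr(e)Z=-r^TZ=0$. For fixed $s$ with $\cos s\ne0$, we have $L\to Dr(e)$, $\omega\to\omega(e)$, and $d\to e\sin s$ as $\varepsilon\to0$. Since $f$ and $F$ are bounded, dominated convergence gives

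$$\int_0^{2\pi}F(s)\,ds\to\overline G:=\frac{2\pi}{\omega(e)}G(e).$$

During one revolution, $z$ and $a$ change by $O(\varepsilon^2)$, as do their derivatives with respect to the initial value of $z$. Since $f$ has mean zero, the first term of (4.2) contributes only $O(\varepsilon^4)$. The return map from $s=0$ to $s=2\pi$ therefore satisfies

$$P(z)=z-\varepsilon^3\big(\overline Gz+\eta_\varepsilon(z)\big),\qquad\eta_\varepsilon\to0\ \text{ in }C^1\text{ on }\|z\|\le\tfrac12.$$

• *Fixed points.* If $\overline G$ is nonsingular, Brouwer's theorem applied to $-\overline G^{-1}\eta_\varepsilon$ gives a fixed point $z_\varepsilon\to0$ of $P$, and hence a periodic orbit.

If $\overline G$ is positive stable, Lyapunov's theorem gives an inner product with $\langle\overline Gz,z\rangle_*\ge c\|z\|_*^2$. For small $\varepsilon$ we then have $\|DP\|_*\le1-\frac12c\varepsilon^3$. So $P$ contracts a ball about $z_\varepsilon$ whose radius is independent of $\varepsilon$. Any point with $\|z\|\le\frac12$ reaches the section with $z$ changed by $O(\varepsilon^2)$, so the claims hold for a small fixed $R$. □

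**Theorem 4.2.** *For $A\in\mathbb R^{n\times n}$ with $n\ge3$, the following are equivalent.*

(a) *For every preconditioner, every nonzero solution of (1.2) converges.*

(b) *No preconditioner gives (1.2) a nonconstant periodic solution.*

(c) *All Ritz values of $A$ are real.*

(d) *$A$ is symmetric or exceptional.*

*Proof.* Theorems 2.2, 3.3, and 3.5 give (c) ⇔ (d) ⇒ (a), and clearly (a) ⇒ (b). Suppose (c) fails, so that $\mathcal E\ne\emptyset$. If $S$ is scalar, then $N=I$ gives $\dot p=-Kp$, which has nonconstant periodic solutions. Otherwise, it suffices to find $e\in\mathcal E$ with $G(e)$ nonsingular.

Put $T=A-\theta(e)$ and consider the rational function $g(e)=e^TT^TT^{-1}e$. It is well defined because $\theta$ is not constant. Suppose $T$ is invertible and $G(e)$ is singular. Then some nonzero $z\in\mathcal Z(e)$ has $Tz\in\operatorname{span}\{e,Te\}$, so $z=\gamma_1T^{-1}e+\gamma_2e$. From $z\perp e$ we get $\gamma_1\ne0$, and then $z\perp Te$ gives $g(e)=0$.

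As $\mathcal E$ is open, we need only show that $g\not\equiv0$, and for this we may use complex arguments. Take $e=f_1+itf_n$, with $f_j$ and $s_j$ as in section 2, and let $t\to1$. Then $\theta=(s_1-t^2s_n)/(1-t^2)$ with $s_1\ne s_n$. Since $e^TKe=0$,

$$g(e)=e^Te-2e^TKT^{-1}e=1-t^2+O(\theta^{-2})=(1-t^2)(1+o(1)).$$

Thus $g\not\equiv0$, and (b) fails by Lemma 4.1. □

## 5. Attracting cycles and the discrete iteration.

An unstable periodic orbit would rarely trouble a computation. Can the orbit always be made attracting? Throughout this section we adopt the setting of [3, section 6.2]:

$$A\text{ has a simple real eigenvalue }\lambda_1,\text{ and all other eigenvalues have real part greater than }\lambda_1.\tag{5.1}$$

Let $\mathcal S$ be the open cone generated by the unit vectors $e$ for which $G(e)$ is defined and positive stable. By Lemma 4.1, we seek a point of $\mathcal E\cap\mathcal S$.

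**Lemma 5.1.** *Under (5.1), $\mathcal S$ is nonempty.*

*Proof.* Put $A$ in real Schur form,

$$A=\begin{bmatrix}\lambda_1&d^T\\0&C\end{bmatrix},\tag{5.2}$$

so that $C-\lambda_1$ is positive stable. If the last diagonal block of $C-\lambda_1$ has order two, its trace is positive, and we order the last two coordinates so that its leading entry is positive. Deleting the last row and column of $C-\lambda_1$ now leaves a positive stable matrix $G_0$.

Let $w$ be the last coordinate vector of $\mathbb R^{n-1}$, and let $e$ be the normalization of $[1;\,t(C-\lambda_1)^{-1}w]$. As $t\to0$, we have $\theta(e)\to\lambda_1$, and $\operatorname{span}\{e,Ae\}$ tends to the span of the first and last coordinate vectors. Hence the eigenvalues of $G(e)$ tend to those of $G_0$. □

We shall connect $\mathcal S$ to $\mathcal E$ while avoiding the vectors for which Lemma 2.1 gives no information. Let $\mathcal Y$ be the cone generated by the eigenvectors of $A$ and by those $e$ for which $\ell$ is a nonnegative multiple of $r$ and $q$ is not definite on $\mathcal Z(e)$. The following lemma is proved in Appendix A.

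**Lemma 5.2.** *Suppose $A$ satisfies (5.1) and is neither symmetric nor exceptional. Then $\mathcal Y$ lies in the union of one hyperplane through the origin and a closed semialgebraic set of dimension at most $n-2$.*

**Lemma 5.3.** *Under the same hypotheses, $\mathcal E\cap\mathcal S\ne\emptyset$.*

*Proof.* Take an open half-space bounded by the hyperplane of Lemma 5.2, and remove the semialgebraic set. That set is a finite union of submanifolds of codimension at least two [2, Chapter 2], so the remainder $\mathcal U$ is open, connected, and dense in the half-space. The sets $\mathcal E$ and $\mathcal S$ are open, nonempty, and invariant under $e\mapsto-e$, so both meet $\mathcal U$. By Lemma 2.1,

$$\text{for each }e\in\mathcal U,\text{ either }q\text{ is definite on }\mathcal Z(e)\text{ or }e\in\mathcal E.\tag{5.3}$$

Suppose $\mathcal E\cap\mathcal S=\emptyset$. Let $\mathcal P$ be the set of $e\in\mathcal U$ at which $q$ is positive definite on $\mathcal Z(e)$. It is open and contained in $\mathcal S$. At a point of $\mathcal S\cap\mathcal U$, the form is definite by (5.3), and positive because $\operatorname{tr}G(e)>0$. Thus $\mathcal P\ne\emptyset$.

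At a boundary point of $\mathcal P$ in $\mathcal U$, the form would not be definite. That point would lie in the open set $\mathcal E$, which would then meet $\mathcal P\subset\mathcal S$. So there is no such point, and $\mathcal P=\mathcal U$. But $\mathcal E$ meets $\mathcal U$, a contradiction. □

We can now state the main result. Recall that trajectories include both the solutions of (1.2) and the iterates (1.1) for every sufficiently small $h$.

**Theorem 5.4.** *Let $A\in\mathbb R^{n\times n}$, $n\ge3$, satisfy (5.1).*

(a) *If $A$ is symmetric, or exceptional with $\beta>0$, then for every preconditioner all trajectories converge, and almost all converge to an eigenvector for $\lambda_1$.*

(b) *If $A$ is exceptional with $\beta=0$, then for every preconditioner all trajectories converge. For some preconditioner, those starting in a nonempty open set converge to eigenvectors for $\mu\ne\lambda_1$.*

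(c) *Otherwise, for every $\delta>0$ there is a preconditioner $N$ for which (1.2) has a nonconstant periodic orbit that is asymptotically stable within its invariant ellipsoid. There are also a nonempty open cone of starting vectors and a constant $c>0$ such that*

$$\|r(p)\|\ge c\|p\|$$

*along the whole of every trajectory starting in that cone. If $w$ is a standard Gaussian vector, $N^{-1}w$ lies in the cone with probability at least $1-\delta$.*

*Proof.* Part (a) and the first claim of (b) are Theorems 3.3 and 3.5.

For the rest of (b), note that $\mu$ has multiplicity at least $n-1$, so $\mu\neq\lambda_1$. Choose a unit vector $x\perp u,v$. Since $u$ and $v$ are independent, there is a preconditioner with $v^TN^{-1}u>0$. In (3.6) we have $g(x)=u$, so $|b|$ decays exponentially while the trajectory is near $x$. The distance traveled meanwhile is $O(|v^Tp_0|)$. Hence every trajectory starting close enough to $x$ stays near $x$ and converges to a vector in $v^\perp$.

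For (c), apply Lemma 4.1 at a unit vector $e\in\mathcal E\cap\mathcal S$, and take the cone generated by the relative interior of $\mathcal K$. The vector $N^{-1}w$ has coordinates $\xi=W^Tw$, so

$$\frac{\|z\|}{\|\xi\|}\le\frac{\varepsilon^2\|w\|}{|e^Tw|}.$$

Since $R$ is independent of $\varepsilon$, the probability bound holds for small $\varepsilon$. Fix such an $\varepsilon$.

An asymptotically stable orbit attracts compact subsets of its basin uniformly. Therefore solutions starting in $\mathcal K$ remain in a compact set containing no eigenvector, and they lie in the relative interior of $\mathcal K$ at all times $t\ge\tau$, for some $\tau>0$.

The passage to (1.1) is the usual one for attracting sets; cf. [7]. For $\lceil\tau/h\rceil$ steps, the iterates follow the flow to within $O(h)$, uniformly over starting vectors in $\mathcal K$. For small $h$ their relative residuals thus stay above a fixed positive constant, and the last iterate, rescaled to the ellipsoid, lies in $\mathcal K$. Since (1.1) commutes with scaling, the argument repeats indefinitely. □

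An exceptional matrix has at most three distinct eigenvalues. Case (c) therefore includes every nonsymmetric matrix that satisfies (5.1) and has four or more.

It includes such a matrix even if $C-\lambda_1$ in (5.2) has a positive definite symmetric part, which is the numerical range condition of [3, Lemma 6.4]. The nonzero eigenvalues of the linearization at the leftmost eigenvector are then those of $-M(C-\lambda_1)$, where $M$ is the trailing principal block of $N^{-1}$. They lie in the open left half-plane for every $N$. The desired eigenvector remains attracting, and it coexists with the cycle.

## 6. An example.

The preconditioner (4.1) comes without a bound on its condition number. On a plane where $\theta$ is constant, one can instead write down an exact periodic solution with such a bound.

**Proposition 6.1.** *Let $U\in\mathbb R^{n\times2}$ have orthonormal columns, and suppose $U^TAU=\mu I+\Omega$ with $\Omega\ne0$ skew-symmetric. There is a preconditioner with*

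$$\kappa(N)\le4\,\|(A-\mu)U\|^2/\|\Omega\|^2$$

*for which $p(t)=U\exp(-\Omega t)w$ solves (1.2) for every nonzero $w\in\mathbb R^2$.*

*Proof.* Complete $U$ to an orthogonal matrix $[U\ U_\perp]$, and write $(A-\mu)U\Omega^{-1}=U+U_\perp E$. In this basis set

$$N=\begin{bmatrix}I&E^T\\E&I+2EE^T\end{bmatrix}.$$

Then $NU\Omega=(A-\mu)U$. Since $\theta=\mu$ on the range of $U$, the function $p(t)$ solves (1.2).

The singular value decomposition of $E$ splits $N$ into an identity and $2\times2$ blocks with trace $2(1+\sigma^2)$ and determinant $1+\sigma^2$, where $\sigma\le\|E\|$. The spectrum of $N$ thus lies in $[\frac12,\,2(1+\|E\|^2)]$. Finally, $1+\|E\|^2=\|(A-\mu)U\|^2/\|\Omega\|^2$. □

Let $A$ be the tridiagonal Toeplitz matrix of [3, section 6.3], with subdiagonal $-1-\rho$, diagonal $2$, and superdiagonal $-1+\rho$. Take $0<\rho<1$ and $n\ge4$ even. A diagonal similarity symmetrizes $A$ and gives an eigenvector basis with $\kappa(X)=((1+\rho)/(1-\rho))^{(n-1)/2}$. By Theorem 3.3, every trajectory converges when

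$$\kappa(N)<\coth^2\!\Big(\tfrac{n-1}2\operatorname{artanh}\rho\Big).\tag{6.1}$$

In the other direction, let $\alpha=\pi/n$, $z_j=i^j\sin j\alpha$, and $U=2n^{-1/2}[\operatorname{Re}z\ \ \operatorname{Im}z]$. For $j<n$,

$$((A-2)z)_j=2i^{j+1}(\rho\cos\alpha\sin j\alpha-\sin\alpha\cos j\alpha),$$

and for $j=n$ this expression is multiplied by $(1+\rho)/2$. Over the odd indices, and likewise over the even ones, the sums of $\sin^2j\alpha$, $\cos^2j\alpha$, and $\sin j\alpha\cos j\alpha$ are $n/4$, $n/4$, and $0$.

It follows that $U^TU=I$ and $U^TAU=2I+\Omega$, with $\Omega$ skew-symmetric and $\|\Omega\|=2\rho\cos\alpha$. The columns of $(A-2)U$ have disjoint supports and squared norms at most $4(\rho^2\cos^2\alpha+\sin^2\alpha)$. Proposition 6.1 yields a periodic solution with

$$\kappa(N)\le4+4\rho^{-2}\tan^2(\pi/n).\tag{6.2}$$

When $n\rho$ is small, both (6.1) and (6.2) are of order $(n\rho)^{-2}$. For the values $n=100$ and $\rho=1/2020$ used in [3], every preconditioner with $\kappa(N)\le1660$ gives global convergence, while one with $\kappa(N)\le16130$ gives a periodic solution. The threshold is thus located within a factor of ten. We make no claim about the stability of this particular orbit.

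## 7. Summary.

The flow (1.2) of a real matrix converges for all symmetric positive definite preconditioners and all starting vectors precisely when the matrix has only real Ritz values. This confines it to the symmetric matrices and the family (1.3). For any other matrix with a simple real leftmost eigenvalue, some preconditioner creates an attracting cycle, and reducing the step size in (1.1) does not remove the failure. Condition (3.3) rules out such behavior for matrices with a real eigenvector basis, and its constant is optimal. We have not treated complex matrices, nonsymmetric preconditioners, large or adaptive steps, or equality in (3.3).

## Appendix A. Proof of Lemma 5.2.

Call a subspace *flat* if the compression of $A$ to it is a multiple of the identity. Call a set *thin* if it lies in a semialgebraic set of dimension at most $n-2$. Finite unions and closures of thin sets are thin; see [2, section 2.8].

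**Step 1: $\mathcal Y$ consists of eigenvectors of the matrices $K-\sigma S$, $|\sigma|\le1$.** For eigenvectors of $A$, take $\sigma=-1$. If $\ell=\tau r$ with $\tau\ge0$, then $Ke=\sigma(S-\theta(e))e$ with $\sigma=(1-\tau)/(1+\tau)$.

Each real eigenspace of these matrices has dimension at most $n-2$. Otherwise $K-\sigma S-\lambda=uv^T$ for some $u,v$. If $\sigma=0$, then $\lambda=0$ and $K$ has rank at most one, so $K=0$. If $\sigma\ne0$, separating the symmetric and skew-symmetric parts gives

$$A=-\frac\lambda\sigma I+\frac{\sigma-1}{2\sigma}uv^T-\frac{\sigma+1}{2\sigma}vu^T .$$

The last two coefficients have product $(1-\sigma^2)/(4\sigma^2)\ge0$. In both cases $A$ would be symmetric or exceptional. In particular, the eigenvectors of $A$ form a thin set.

**Step 2: apart from a thin set, $\mathcal Y$ is covered by flat hyperplanes.** Let $n=3$, and let $e\in\mathcal Y$ be a unit vector that is not an eigenvector. A unit null vector $y\in\mathcal Z(e)$ makes every entry of (2.1) vanish. So $e$ lies in the flat hyperplane $\operatorname{span}\{e,y\}$.

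Now let $n\ge4$, and put $\chi(\sigma,\lambda)=\det(\lambda-K+\sigma S)$. The real zero set of $\chi$ has dimension at most one, so the eigenspaces of dimension at most $n-3$ sweep out a thin set. By Step 1, the eigenspaces belonging to any finitely many $\sigma\in[-1,1]$ also form a thin set.

Factor $\chi$ into real irreducible polynomials, monic in $\lambda$. For all but finitely many $\sigma$, the product of the distinct factors has simple roots in $\lambda$. For such $\sigma$, an eigenspace of dimension $n-2$ belongs to a root of a factor of multiplicity at least $n-2\ge2$.

Let $D$ be the sum of the degrees in $\lambda$ of the distinct factors with such multiplicity. The characteristic polynomial $\chi(-1,\cdot)$ of $A$ has a simple root, so $(n-2)D\le n-1$. Hence $D\le1$. If $D=0$, there is nothing more to prove.

Suppose $D=1$. The total degree of $\chi$ equals its degree in $\lambda$, so the same is true of each factor. The factor in question is therefore $\lambda+\mu\sigma-\gamma$ with $\mu,\gamma$ real. Here $\gamma$ is a real eigenvalue of $K$, so $\gamma=0$. The eigenspaces still to be covered are thus among

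$$\mathcal L_\sigma=\ker\big(K-\sigma(S-\mu)\big),\qquad\sigma\ne0 .$$

For $x\in\mathcal L_\sigma$ and $x'\in\mathcal L_{\sigma'}$,

$$(\sigma+\sigma')\,x^T(S-\mu)x'=x'^TKx+x^TKx'=0 .$$

If $\sigma\sigma'>0$, then $x^T(S-\mu)x'=0$ and consequently $x^TKx'=0$. So the span of the $\mathcal L_\sigma$ with $\sigma>0$ is flat, as is the span of those with $\sigma<0$. Neither span is $\mathbb R^n$, since $A$ is not scalar. Each is therefore thin or a flat hyperplane.

**Step 3: one hyperplane suffices.** If there is at most one flat hyperplane, we are done. Suppose $u^\perp$ and $v^\perp$ are distinct flat hyperplanes. They intersect nontrivially, so they share the same scalar $\mu$. The bilinear form of $A-\mu$ vanishes on each of them. As $u^\perp+v^\perp=\mathbb R^n$, it vanishes whenever either argument lies in $\{u,v\}^\perp$. Hence

$$A=\mu I+\alpha uv^T+\beta vu^T .$$

Since $A$ is neither symmetric nor exceptional, $\alpha\beta<0$. For a unit vector $e\in u^\perp$ we have $r=\alpha(v^Te)u$ and $\ell=\beta(v^Te)u$. Thus $e\in\mathcal Y$ only if $r=0$.

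Any flat hyperplane can play the role of $u^\perp$. So $\mathcal Y$ meets the flat hyperplanes only in eigenvectors of $A$, and in this case $\mathcal Y$ itself is thin. □
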